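# THE SEED AS A TRIAL: RETRAINING AND FINITE-SAMPLE VALIDATION OF ACTED-UPON RISK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk model that triggers effective treatment prevents the events by which it would be judged. We show that its training seed already supplies an experiment that corrects for this. We retrain the model, leave the copies undeployed, and recompute an inverse-probability estimate using every subset of the copies of a given size. The range of these estimates, extended by one observable term, is a confidence interval for the event rate without alerts. Coverage holds in finite samples for every training algorithm, every dependence between alerts and every clinical response. Under overlap and weak dependence, the interval has the $n^{-1/2}$ length of a randomised trial on $n$ patients. We find the sharp number of retrainings this requires, which is logarithmic in $n$. Any interval whose length ignores the outcomes needs at least order $\sqrt n$. The results yield intervals for AUROC, and they extend Monte Carlo randomisation inference from sharp null hypotheses to average effects.

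## 1 INTRODUCTION

Once clinicians act on a risk score, recorded outcomes measure the score and the response together (Lenert et al., 2019; Perdomo et al., 2020). Anonymous (2026) computes the resulting displacement of AUROC from the treatment policy and the treatment effect. A hospital rarely knows the effect, so it cannot subtract the displacement. Withholding alerts at random would settle the question, but at a cost to patients.

An appendix of the same paper reports that about 30% of an alert list changes when the training seed changes. The difference between a deployed model and a retrained copy is therefore pure noise that triggers treatment. In that sense, alerts have already been withheld at random.

We use three terms. The *silent outcome* of a patient is the outcome under usual care with no alert. A *twin* is a model trained in the same way as the deployed one, with a fresh seed, and never deployed. The *pipeline* is the distribution of the alert list over seeds.

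This experiment is difficult to analyse. The seed is drawn once for the whole cohort, so alerts may be arbitrarily dependent. Their distribution is unknown, and each sample from it costs a training run. Our contributions are the following.

1. **An interval that is valid for every pipeline.** It needs no propensities, variance estimate, limit theorem or model of the treatment effect (Theorem 1).
2. **The accuracy of a trial.** Under overlap and weak dependence its length is $O(n^{-1/2})$. Under overlap alone, it is within a factor $n^{o(1)}$ of the worst-case standard error of weighting by the true propensities (Theorems 2 and 3).
3. **A sharp retraining threshold.** If every patient escapes an alert with probability at least $\eta$, root-$n$ length at level $1-\alpha$ becomes possible at
$$m^\star=\frac{\log n}{2\alpha\log\frac1{1-\eta}}$$
twins. We also find the optimal exponent below this threshold (Theorem 4).

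## 2 RELATED WORK

**Validation after deployment.** Mendler-Dünner et al. (2022) identify the effect of predictions from randomised outputs, overparameterisation or discreteness. Boeken et al. (2024) treat deployment as a causal domain shift, and Chen & Oberst (2025) bound the effect of a new model using an earlier trial. Seed instability has been studied as a defect of clinical models (Lopez-Martinez et al., 2022). Here it is the source of randomisation, although the deployed model is deterministic.

**Randomisation inference.** A few simulated assignments give an exact test of a sharp null under any design (Dwass, 1957). Inverting randomisation tests gives intervals for attributable and average effects (Rosenbaum, 2001; Rigdon & Hudgens, 2015), but we know of no length guarantee for such inversions from a few draws of an unknown design. Aronow & Samii (2017) obtain asymptotic intervals under local dependence. Sandoval et al. (2026) obtain nonasymptotic intervals for specified randomisation schemes.

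**Designs known through samples.** The point estimator we start from is that of Fattorini (2006). Chen, Valiant & Valiant (2020) use polynomially many draws to approach the best linear estimator for an arbitrary design, without requiring overlap. We ask instead how many draws suffice to certify an answer.

**Borrowed tools.** The identity in Lemma 1 is the multiplicity weighting of Birnbaum & Sirken (1965). Counting the exchangeable positions at which a method can fail is familiar from the jackknife+ (Barber et al., 2021), and intervals formed from subsample estimates go back to Hartigan (1969). Our lower bounds use the length argument of Pratt (1961) and Chebyshev moment matching (Wu & Yang, 2019). To our knowledge the interval, its length bounds and the threshold are new.

## 3 METHODOLOGY

We consider one cohort and one deployed model. All proofs are in the appendices.

### 3.1 SETUP

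Fix $n$ patients whose features are recorded before any alert. Their silent outcomes $y_i\in[0,1]$ are arbitrary fixed numbers, and the target is $\theta=\frac1n\sum_i y_i$. Model $0$ is deployed, models $1,\dots,m$ are twins, and $M=m+1$. Put $Z_{ai}=1$ if model $a$ would *not* alert on patient $i$, and $Z_{ai}=0$ otherwise. We call $Z_a$ the list of model $a$. There are two assumptions.

- **(A1)** The models are exchangeable given the cohort.
- **(A2)** If $Z_{0i}=1$, the recorded outcome of patient $i$ is $y_i$.

Outcomes of alerted patients are unrestricted, and clinicians may act on unrecorded information. An interval is *honest* at level $1-\alpha$ if it contains $\theta$ with probability at least $1-\alpha$ whenever (A1) and (A2) hold.

Statements about length concern independent lists from a common pipeline. For these, write
$$\pi_i=\mathbb P(Z_{0i}=1),\qquad \beta_K=\frac1n\sum_i(1-\pi_i)^K .$$
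Thus $\beta_K$ is the expected fraction of patients alerted by all of $K$ models. A pipeline has *overlap* $\eta$ if every $\pi_i\ge\eta$. It has *dependence* $\lambda$ if
$$\log\mathbb E\exp\sum_i u_i(Z_{0i}-\pi_i)\le\frac\lambda8\sum_i u_i^2\qquad\text{for all }u\in\mathbb R^n. \tag{1}$$
Independent alerts have $\lambda=1$. A dependency graph of maximum degree $d$ gives $\lambda=d+1$, by Hölder's inequality over colour classes. Every pipeline satisfies (1) with $\lambda=n$.

### 3.2 AN IDENTITY

Fix $2\le K\le M$. For a set $J$ of models, let $c_i(J)=\sum_{a\in J}Z_{ai}$. For $|J|=K-1$ and $a\notin J$, define
$$\hat\theta_a(J)=\frac1n\sum_i y_iZ_{ai}\,\frac{K}{1+c_i(J)} .$$
This is the weighted estimate we would compute if $a$ were deployed and propensities were estimated from $J\cup\{a\}$. Let
$$\Gamma=\max_{|G|=K}\frac1n\#\{i:c_i(G)=0\}$$
be the largest fraction of patients on whom $K$ models all alert. Set
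$$L_a=\min_J\hat\theta_a(J),\qquad H_a=\max_J\hat\theta_a(J)+\Gamma,\qquad I=[L_0,H_0]. \tag{2}$$
We call $I$ the *twin interval*. By (A2) it is computable from the recorded data.

**Lemma 1.** *For every set $G$ of $K$ models,*
$$\frac1K\sum_{a\in G}\hat\theta_a(G\setminus\{a\})=\frac1n\sum_i y_i\mathbf 1\{c_i(G)>0\}.$$
*Consequently,*
$$\sum_{a\in G}L_a\le K\theta\le\sum_{a\in G}H_a. \tag{3}$$

### 3.3 COVERAGE FOR EVERY PIPELINE

By (3), no $K$ models can all miss on the same side. The deployed model is no more likely to miss than any other.

**Theorem 1.** *Under (A1) and (A2):*

*(a) Each of $\mathbb P(\theta<L_0)$ and $\mathbb P(\theta>H_0)$ is at most $(K-1)/M$.*

*(b) For every integer $1\le s\le K$, the widened interval $L_0\pm(K/s)|I|$ misses $\theta$ with probability at most $(K+s-1)/M$.*

For example, 79 twins and $K=3$ give a 95% interval from 3,081 weighted sums. Part (b) lets the two tails share one error budget, which is needed for the sharp constant in $m^\star$.

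### 3.4 THE INTERVAL IS SHORT

The interval takes the extremes of exponentially many estimates. It nonetheless stays short, because under overlap and weak dependence each twin moves an estimate by only about $1/(K\sqrt n)$.

**Theorem 2.** *Let the pipeline have dependence $\lambda$, and put $\delta^2=\lambda\log(eM/K)/n$. For every $y$:*

*(a) $\mathbb E|I|\le\beta_K+3K^2\delta$.*

*(b) If the pipeline has overlap $\eta$ and $K\ge4$, then*
$$\mathbb E|I|\le\beta_K+\frac{34\,\delta}{\eta^2}+\frac{2K^2\delta^2}{\eta}.$$

Condition (1) can be removed at a small cost. Let $\sigma_{\rm HT}$ be the largest standard deviation, over $y\in[0,1]^n$, of the Horvitz–Thompson estimator $\frac1n\sum_i y_iZ_{0i}/\pi_i$.

**Theorem 3.** *Fix $\eta>0$. Let $M/K$ be bounded, $K/\log n\to\infty$ and $K=n^{o(1)}$. Uniformly over all $y$ and all pipelines with overlap $\eta$,*
$$\mathbb E|I|\le n^{o(1)}\big(\sigma_{\rm HT}+1/n\big).$$

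### 3.5 THE EXACT NUMBER OF RETRAININGS

Fix $\alpha,\eta\in(0,1)$ and $\lambda\ge1$. Let $\mathcal L(n,m)$ be the infimum, over honest intervals, of the largest expected length over all $y$ and all pipelines with overlap $\eta$ and dependence $\lambda$.

**Theorem 4.** *Suppose $m/m^\star\to c\in(0,\infty]$. Then*
$$\mathcal L(n,m)=\begin{cases}n^{-c/2+o(1)},&c\le1,\\ \Theta(n^{-1/2}),&c>1.\end{cases}$$
*The order $n^{-1/2}$ cannot be improved even when the pipeline is known.*

The lower bound on the number of twins is part (a) of the next result. All three parts hold with binary outcomes and alerts that never harm.

**Proposition 1.**

*(a) For every honest interval $I'$, every pipeline, every $y$ and every integer $K$ with $\alpha M<K\le M$,*
$$\mathbb E|I'|\ge\Big(1-\frac{\alpha M}{K}\Big)\beta_K-\frac1n .$$

*(b) Let $\alpha<1/2$, and require coverage only for independent lists with independent alerts. Then, for some $y$ and some such pipeline with overlap $\eta$,*
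$$\mathbb E|I'|\ge\Big(\frac12-\alpha\Big)\Big(\frac{1-\sqrt\eta}{1+\sqrt\eta}\Big)^{M}-\frac2n .$$

*(c) Let $\alpha\le1/10$, and require coverage for independent lists from every pipeline. If $|I'|$ depends on the lists alone, then $\mathbb E|I'|\ge 1/(16M)-2/n$ when alerts are independent fair coins.*

Part (a) shows that a term of the form $\beta_K$ is unavoidable for each individual pipeline, with or without overlap. Part (b) shows that order $\log n$ twins remain necessary under a much weaker coverage requirement. Part (c) covers every interval whose length is a worst-case error bound computed from the twins. Such intervals need exponentially more retrainings than ours to reach length $n^{-1/2}$.

### 3.6 CONSEQUENCES AND SCOPE

**The displacement of AUROC.** Let $y$ be binary with $0<\theta<1$. Let $U_{ai}=(r_{ai}-\frac12)/n$, where $r_{ai}$ is the midrank of patient $i$ under model $a$. By the Mann–Whitney formula, the silent AUROC of model $a$ is
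$$R_a=\frac{Q_a-\theta^2/2}{\theta(1-\theta)},\qquad Q_a=\frac1n\sum_iU_{ai}y_i. \tag{4}$$
Train $T$ extra twins, exchangeable with the rest. For each extra twin $b$, compute (2) from the original $M$ lists and the outcomes $U_{bi}y_i$. Let $I_Q$ be the convex hull of these $T$ intervals.

**Corollary 1.** *The image of $(I\cap(0,1))\times I_Q$ under (4) contains $R_0$ with probability at least*
$$1-\frac{4(K-1)}M-\frac2{T+1}.$$
*Suppose also that $\eta$, $\lambda$ and $T$ are fixed, $M/K$ is bounded, $K=\lceil(\log n)/(2\eta)\rceil$, and $\theta$ is bounded away from 0 and 1. Then its length is $\max_bR_b-\min_bR_b+O_P(n^{-1/2})$.*

The first term is the ordinary variation of AUROC between seeds. Subtracting the recorded AUROC gives an interval for the displacement itself.

**Benefit without overlap.** Suppose patient $i$ has a fixed binary outcome $y_i'$ if alerted. Let $\Delta$ be the fraction of patients with $y_i=1$ and $y_i'=0$. Write $Y_i$ for the recorded outcome, and $d_i(J)$ for the number of models in $J\cup\{0\}$ that agree with model 0 on patient $i$.

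**Corollary 2.** *With probability at least $1-(K-1)/M$,*
$$\Delta\ge\min_J\frac Kn\sum_i(2Z_{0i}-1)\,Y_i\,\frac{\mathbf 1\{d_i(J)<K\}}{d_i(J)} .$$

Take $K=2$ and 19 twins. Count the recorded events among the patients each model flags, and let $x$ be the smallest lead of a twin over the deployed model. With 95% confidence, at least $2x$ patients have an event that an alert would prevent. The deployed model's apparent inferiority is thus evidence that its alerts work.

**Other experiments.** Take one index for each pair of unit and arm, with values $y_i$ and $1-y_i'$, and let $Z_a$ mark the values that assignment $a$ reveals. Then $2\theta-1$ is the average of $y_i-y_i'$. Theorems 1 to 3 therefore give intervals for average effects under any assignment mechanism that can be sampled, including rerandomised designs and allocation lotteries.

## 4 DISCUSSION

Archiving a training procedure preserves an experiment, since twins can be trained long after deployment. The whole procedure must be repeated. If the deployed model was the best of five seeds, each twin must also be the best of five.

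The results have limits. Silent performance means performance under usual care, which may include treatment. Assumption (A2) excludes spillover to patients who were not alerted. Real pipelines may alert on some patients under almost every seed, and Proposition 1(a) then forces every honest interval to be wide, although Corollary 2 remains usable. The sharp constant in $m^\star$ concerns coverage under exchangeability. If coverage is required only for independent seeds, we determine just the order $\log n$. We have not optimised the constant in the length. Enumerating subsets takes time polynomial in $n$ at the threshold, but the exponent can be large. We report no experiments.

## A THE IDENTITY AND THEOREM 1

*Proof of Lemma 1.* If $a\in G$ and $Z_{ai}=1$, then $1+c_i(G\setminus\{a\})=c_i(G)$. Exactly $c_i(G)$ members of $G$ have $Z_{ai}=1$. Patient $i$ therefore contributes $y_i/n$ to the left side if $c_i(G)>0$, and zero otherwise. The right side lies in $[\theta-\Gamma,\theta]$, and $L_a\le\hat\theta_a(G\setminus\{a\})\le H_a-\Gamma$. This gives (3). □

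*Proof of Theorem 1.* (a) By (3), at most $K-1$ models have $L_a>\theta$, and at most $K-1$ have $H_a<\theta$. Permuting the models permutes the pairs $(L_a,H_a)$. By (A1),
$$\mathbb P(L_0>\theta)=\tfrac1M\,\mathbb E\,\#\{a:L_a>\theta\}\le(K-1)/M,$$
and likewise for $H_0$.

(b) Put $x_a=L_a-\theta$ and $\ell_a=H_a-L_a$. Then (3) reads
$$-\sum_G\ell_a\le\sum_Gx_a\le0 .$$
Suppose a set $F$ of $K+s$ models all have $|x_a|>(K/s)\ell_a$. Split $F$ into $F^+$ and $F^-$ by the sign of $x_a$. Members of $F^+$ have $L_a>\theta$. Members of $F^-$ have $H_a<\theta$, since $K/s\ge1$. Each part thus has fewer than $K$ members, and hence more than $s$.

Let $A\subset F^+$ and $B\subset F^-$ consist of the $s$ members of each part with the largest $\ell_a$. Then
$$\sum_Ax_a-\sum_Bx_a>\frac Ks\sum_{A\cup B}\ell_a\ge\sum_F\ell_a .$$
But $F\setminus A$ and $F\setminus B$ both have $K$ members, so
$$\sum_Ax_a-\sum_Bx_a=\sum_{F\setminus B}x_a-\sum_{F\setminus A}x_a\le\sum_{F\setminus A}\ell_a .$$
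This is a contradiction. At most $K+s-1$ models miss, and exchangeability finishes the proof. □

## B THE INTERVAL IS SHORT

We use a standard maximal inequality. Suppose at most $\binom MK$ variables each satisfy $\log\mathbb Ee^{sX}\le s^2V/2$ whenever $b|s|\le1$. Put $x=2K\log(eM/K)\ge\log\big(2\binom MK\big)$. Jensen's inequality gives $\mathbb E\max|X|\le x/s+sV/2$ for admissible $s>0$. Taking $s=\min\{\sqrt{2x/V},1/b\}$ yields
$$\mathbb E\max|X|\le\sqrt{2Vx}+bx. \tag{5}$$

Whenever we bound the range of $\hat\theta_0(J)$, we condition on $Z_0$ and write $h_i=y_iZ_{0i}$. The conditional mean of $\hat\theta_0(J)$ does not depend on $J$.

### B.1 WEAK DEPENDENCE

*Proof of Theorem 2(a).* Reveal the lists in $J$ one at a time. Each patient's term is affine in the binary variable $Z_{ai}$. Each martingale increment of $\hat\theta_0(J)$ therefore has the form $\sum_iu_i(Z_{ai}-\pi_i)$, with predictable coefficients $|u_i|\le K/n$. By (1), inequality (5) applies with $V=\lambda K^3/(4n)$ and $b=0$. The expected maximal deviation is at most $K^2\delta$, so the expected range is at most $2K^2\delta$.

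Each fraction in the definition of $\Gamma$ has mean $\beta_K$ and increments with $|u_i|\le1/n$. The same argument gives $\mathbb E\Gamma\le\beta_K+K\delta$. □

**Lemma 2.** *Assume overlap $\eta$ and dependence $\lambda$. For $h\in[0,1]^n$, $t\in[0,1]$ and $|J|=j\ge1$, put*
$$X_J(t)=\sum_ih_i\prod_{a\in J}(1-tZ_{ai}).$$
*Then, for $|s|\le4\eta/\lambda$,*
$$\log\mathbb Ee^{s(X_J(t)-\mathbb EX_J(t))}\le\tfrac18\lambda ns^2t^2j\,e^{-t\eta(j-1)} .$$

*Proof.* Define $g_{i,0}=sh_i$ and
$$g_{i,r+1}=(1-t\pi_i)g_{i,r}+\lambda t^2g_{i,r}^2/8 .$$
For any $w\in[0,1]^n$, condition (1) and $w_i^2\le w_i$ give
$$\mathbb E\exp\sum_ig_{i,r}w_i(1-tZ_{ai})\le\exp\sum_ig_{i,r+1}w_i .$$
Integrate out the lists one at a time, taking $w_i$ to be the product of the remaining factors. This gives $\mathbb Ee^{sX_J(t)}\le\exp\sum_ig_{i,j}$.

If $|g_{i,r}|\le4\eta/\lambda$, then $|g_{i,r+1}|\le(1-t\eta/2)|g_{i,r}|$. By induction, $g_{i,r}^2\le s^2e^{-t\eta r}$. Unrolling the recursion,
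$$g_{i,j}-sh_i(1-t\pi_i)^j=\frac{\lambda t^2}8\sum_{r<j}(1-t\pi_i)^{j-1-r}g_{i,r}^2\le\frac{\lambda t^2s^2}8\,j\,e^{-t\eta(j-1)} .$$
Sum over $i$ and use $\mathbb EX_J(t)=\sum_ih_i(1-t\pi_i)^j$. □

*Proof of Theorem 2(b).* Let $J$ range over sets of $j=K-1$ twins, or over sets of $j=K$ models. In either case there are at most $\binom MK$ sets. Lemma 2 and (5), with $b=\lambda/(4\eta n)$, give
$$\frac1n\,\mathbb E\max_J|X_J(t)-\mathbb EX_J(t)|\le K\delta\,te^{-t\eta(j-1)/2}+\frac{K\delta^2}{2\eta}. \tag{6}$$
Since $1/(1+c)=\int_0^1(1-t)^c\,dt$, we have $\hat\theta_0(J)=\frac Kn\int_0^1X_J(t)\,dt$. Integrating (6) with $j=K-1$ bounds the expected range by
$$2\left[\frac{4K^2\delta}{\eta^2(K-2)^2}+\frac{K^2\delta^2}{2\eta}\right]\le\frac{32\delta}{\eta^2}+\frac{K^2\delta^2}{\eta}.$$
For $\Gamma$, take $h_i=1$, $t=1$ and $j=K$ in (6). As $Ke^{-\eta(K-1)/2}\le2/\eta$,
$$\mathbb E\Gamma\le\beta_K+\frac{2\delta}\eta+\frac{K\delta^2}{2\eta}.$$
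Adding the two bounds proves the claim. □

### B.2 ARBITRARY DEPENDENCE

Without exponential moments we cannot take a union bound over subsets. Instead we approximate the weights by low-degree polynomials, whose monomials are shared between subsets.

*Proof of Theorem 3.* Put $\sigma=2\sigma_{\rm HT}$. Every $f\in[0,1]^n$ has the form $f_i=y_i/\pi_i$ with $y\in[0,1]^n$. Splitting into positive and negative parts therefore gives
$$\operatorname{Var}\Big(\frac1n\sum_if_iZ_{0i}\Big)\le\sigma^2\qquad\text{for all }f\in[-1,1]^n. \tag{7}$$
Let $k=K-1$, and take $n$ large enough that $k\eta\ge1$. For $|J|=k$ and fixed $f\in[-1,1]^n$, define
$$u_i(J)=\frac{c_i(J)-k\pi_i}{1+k\pi_i},\qquad S_j(J)=\frac1n\sum_if_iu_i(J)^j .$$

*Monomials.* Expanding the power writes $S_j(J)$ as $(k\eta)^{-j}$ times the sum, over $(a_1,\dots,a_j)\in J^j$, of
$$\frac1n\sum_if_i\Big(\frac{k\eta}{1+k\pi_i}\Big)^j\prod_{r=1}^j(Z_{a_ri}-\pi_i).$$
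This variable involves at most $j$ lists. It is affine in each, with coefficients at most $1/n$ in absolute value, because $|(1-\pi)^p-(-\pi)^p|\le1$ for $p\ge1$. By (7) and the Efron–Stein inequality, its variance is at most $j\sigma^2$. There are at most $M^j$ tuples across all $J$. Hence, for any integer $D\ge1$ and $1\le j\le2D$,
$$\mathbb E\max_J|S_j(J)-\mathbb ES_j(J)|\le\varepsilon:=\sqrt{2D}\,\Big(\frac M{k\eta}\Big)^{2D}\sigma. \tag{8}$$

*Remainder.* Hoeffding's inequality for the binomial variable $c_i(J)$ gives
$$\mathbb E(c_i(J)-k\pi_i)^{2D}\le2\,D!\,(k/2)^D\le(Dk)^D .$$
Applying (8) with $f_i=1$, over subsets of all $M$ models,
$$\rho:=\mathbb E\max_J\frac1n\sum_iu_i(J)^{2D}\le\Big(\frac D{k\eta^2}\Big)^D+\varepsilon .$$

*Length.* Since $1+c_i=(1+k\pi_i)(1+u_i)$,
$$\frac K{1+c_i}=\frac K{1+k\pi_i}\sum_{j=0}^{2D-1}(-u_i)^j+\frac K{1+c_i}\,u_i^{2D}.$$
The last term lies in $[0,Ku_i^{2D}]$. Using (8) with $f_i=h_i/(1+k\pi_i)$, the expected range of $\hat\theta_0(J)$ is at most $4KD\varepsilon+K\rho$.

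If $c_i(G)=0$, then $|u_i(J)|\ge\frac12$ for any $k$-subset $J$ of $G$. Thus $\mathbb E\Gamma\le4^D\rho$, and
$$\mathbb E|I|\le4KD\varepsilon+(K+4^D)\rho .$$

Finally put $A=k/\log n\to\infty$ and $D=\lceil\log n/\log A\rceil=o(\log n)$. Then $K$, $D$, $4^D$ and $(M/(k\eta))^{2D}$ are all $n^{o(1)}$. For large $n$ we have $D\le\eta^2\log n$, so $(D/(k\eta^2))^D\le A^{-D}\le1/n$. The claim follows. □

## C LOWER BOUNDS AND THE THRESHOLD

In every construction below, all alerted patients have recorded outcome 0. Their records carry no information, and alerts never harm.

*Proof of Proposition 1(a).* Fix lists $z_0,\dots,z_m$ and present them in uniformly random order, which satisfies (A1). Let $C$ be the set of patients alerted by all of $z_0,\dots,z_{K-1}$. Let $E$ be the event that the deployed list has one of these $K$ labels, so $\mathbb P(E)=K/M$.

Assigning binary values to $y$ on $C$ produces $|C|+1$ values of $\theta$, spaced $1/n$ apart. On $E$ these changes leave the data unchanged. By honesty, each value lies in $I'$ with conditional probability at least $1-\alpha M/K$. An interval contains at most $n|I'|+1$ of the values, so
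$$\mathbb E\big[\,n|I'|+1\mid E\,\big]\ge(1-\alpha M/K)\,|C| .$$
Now draw the $z_a$ independently from the pipeline. Given $E$, the reordered lists are still independent draws from it, and $\mathbb E|C|=n\beta_K$. □

*Proof of Proposition 1(b).* Let $x_0,\dots,x_M$ be the extreme points of the degree-$M$ Chebyshev polynomial on $[\eta,1]$. Lagrange interpolation gives weights $w_j$ with $p(0)=\sum_jw_jp(x_j)$ for every polynomial $p$ of degree at most $M$. The weights sum to 1 and alternate in sign. Applying the formula to the Chebyshev polynomial gives
$$\sum_j|w_j|=T_M\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^M .$$
Put $\epsilon=1/\sum_jw_j^+$. Let $\nu_0$ place mass $\epsilon w_j^+$ at $x_j$. Let $\nu_1$ place mass $\epsilon w_j^-$ at $x_j$ and mass $\epsilon$ at 0. These are probability measures with the same first $M$ moments.

Draw the $\pi_i$ independently from either measure, use independent alerts, and set $y_i=\mathbf 1\{\pi_i=0\}$. All recorded outcomes are zero. The probability of a patient's alert pattern is a polynomial of degree $M$ in $\pi_i$. The data therefore have the same law under both measures.

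Under $\nu_0$ we have $\theta=0$. Under $\nu_1$, Chebyshev's inequality gives $\theta\ge\epsilon/2$ with probability at least $1-4/(n\epsilon)$. Hence
$$\mathbb P(|I'|\ge\epsilon/2)\ge1-2\alpha-4/(n\epsilon).$$
The claimed bound holds on average under $\nu_0$, and so for some pipeline in its support. □

*Proof of Proposition 1(c).* Let $N=8M^2$. Draw independent uniform vectors $\xi_1,\dots,\xi_N\in\{\pm1\}^n$, where $+1$ means no alert, and independent fair signs $g_*,g_1,\dots,g_N$. Let the pipeline choose one of the $N$ vectors uniformly, and set
$$y_i=\mathbf 1\Big\{g_*+\sum_rg_r\xi_{ri}>0\Big\}.$$
Let $d$ be the deployed index. Let $E$ be the event that the $M$ chosen indices are distinct and $g_d=-g_*$. Then $\mathbb P(E)\ge15/32$. Given $E$, the lists consist of independent fair coins, so $|I'|$ has its fair-coin distribution.

On $E$, reversing both $g_*$ and $g_d$ preserves the probability law and all the data. It changes $\theta$ in absolute value by
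$$W=\frac1n\#\Big\{i:\xi_{di}=-1,\ \Big|\sum_{r\ne d}g_r\xi_{ri}\Big|=1\Big\}.$$
Here $nW$ is binomial with success probability
$$p=\binom N{N/2}2^{-N}\ge\frac1{\sqrt{2N}}=\frac1{4M}.$$
If $|I'|<W$, the interval misses at least one of the two values of $\theta$. Thus $\alpha\ge\frac12\mathbb P(E)\,\mathbb P(|I'|<W\mid E)$, which gives $\mathbb P(|I'|\ge W\mid E)\ge\frac12$. Chebyshev's inequality gives $\mathbb P(W<p/2\mid E)\le4/(np)$. Therefore $\mathbb E[\,|I'|\mid E\,]\ge p/4-2/n$. □

*Proof of Theorem 4.* Note that $(1-\eta)^{\alpha m^\star}=n^{-1/2}$.

*Upper bounds.* If $c>1$, discard twins so that $1<c<2$. Take $K=\lceil\alpha m^\star\rceil$ and $s=\lfloor\alpha M\rfloor-K$. Then $s/K\to c-1$, and the widened interval of Theorem 1(b) is honest. Both $M/K$ and $K/s$ are bounded, and $\beta_K\le n^{-1/2}$. Theorem 2(b) gives expected length $O(n^{-1/2})$.

If $c\le1$, take $K=\lfloor\alpha M\rfloor$ and $s=1$. The same two theorems give an honest interval of expected length at most
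$$2K\big[(1-\eta)^K+O(n^{-1/2})\big]=n^{-c/2+o(1)} .$$

*Lower bounds.* Use independent alerts with $\pi_i=\eta$. For $c\le1$, Proposition 1(a) with $K=\lceil\alpha M\rceil+1$ gives
$$\mathbb E|I'|\ge(1-\eta)^K/K-1/n=n^{-c/2+o(1)} .$$

For the root-$n$ bound, let this pipeline be known and draw the $y_i$ as independent fair coins. Let $N$ be the number of alerted patients. Given the data, $n\theta$ is a shifted $\mathrm{Binomial}(N,\frac12)$ variable, whose atoms are at most $N^{-1/2}$. Hence
$$1-\alpha\le\mathbb P\Big(N<\frac{n(1-\eta)}2\Big)+\big(n\,\mathbb E|I'|+1\big)\sqrt{\frac2{n(1-\eta)}} .$$
The first term tends to zero, so $\mathbb E|I'|=\Omega(n^{-1/2})$ for some $y$. □

## D AUROC AND BENEFIT

*Proof of Corollary 1.* By exchangeability, $Q_0$ lies outside $[\min_bQ_b,\max_bQ_b]$ with probability at most $2/(T+1)$.

Condition on the extra twins. The indices attaining this minimum and maximum are then fixed, and the original models remain exchangeable. Apply Theorem 1(a) to the lower endpoint for the minimiser, the upper endpoint for the maximiser, and both endpoints for $\theta$. A union bound gives the stated coverage.

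For the length, Theorem 2(b) shows that each of the $T+1$ intervals has length $O_P(n^{-1/2})$. Its proof also places $\hat\theta_0(J)$ within $O_P(n^{-1/2})$ of its conditional mean
$$\frac1n\sum_iy_iZ_{0i}\,\frac{1-(1-\pi_i)^K}{\pi_i}.$$
This quantity has bias at most $\beta_K\le n^{-1/2}$ and, by (1), variance at most $\lambda/(4n\eta^2)$. The same holds with $U_{bi}y_i$ in place of $y_i$. Every endpoint is therefore within $O_P(n^{-1/2})$ of its target. The map (4) is Lipschitz near these targets, which proves the claim. □

*Proof of Corollary 2.* Let $\hat\Delta_a(J)$ be the displayed sum as it would be computed with model $a$ deployed. Fix a set $G$ of $K$ models. A patient on whom $G$ is unanimous contributes nothing. For any other patient, the members that do not alert contribute $y_i/n$ in total to the average of $\hat\Delta_a(G\setminus\{a\})$ over $a\in G$, and the members that alert contribute $-y_i'/n$. Thus
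$$\frac1K\sum_{a\in G}\hat\Delta_a(G\setminus\{a\})=\frac1n\sum_i(y_i-y_i')\,\mathbf 1\{0<c_i(G)<K\}\le\Delta .$$
At most $K-1$ models can therefore have $\min_J\hat\Delta_a(J)>\Delta$, and exchangeability gives the result. □
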